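# On the exact oracle complexity of stochastic smooth convex optimization with multiplicative noise, and the cost of acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $L$-smooth convex function plus a convex regularizer, when a solution lies within distance $R$ of the starting point. The stochastic oracle has *multiplicative noise*: its standard deviation is $\sigma_L$-Lipschitz and is at most $\sigma_*$ at the solution. Jofré and Thompson reach an expected gap $\epsilon$ with $\mathcal O(\epsilon^{-1/2})$ iterations and, up to logarithms, $\mathcal O(\epsilon^{-2})$ oracle calls. We determine how far this can be improved as $\epsilon\to0$, in the worst case over the dimension, by methods that know the parameters and use each sample once.

For $\sigma_L>0$, the least number of oracle calls is $(1+o(1))\mathsf K\epsilon^{-2}$, where
$$\mathsf K=\sigma_*^2R^2+\tfrac43\sigma_*\sigma_LR^3+\tfrac12\sigma_L^2R^4.$$
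The lower bound covers all adaptive randomized methods and holds with convex sample functions.

If only $\lceil\tau\sqrt{LR^2/\epsilon}\rceil$ iterations are allowed, with $\tau\ge8$ fixed, then $\mathsf K$ is multiplied by $1+\Theta(\tau^{-2}+\sqrt\omega\,\tau^{-1})$, where $\omega=\sigma_LR/(\sigma_*+\sigma_LR)$. This second lower bound uses a general unbiased oracle, without convex sample functions. Coming within a factor $1+\gamma$ of $\mathsf K\epsilon^{-2}$ thus multiplies the number of iterations by $\Theta(\gamma^{-1/2})$ when the variance is constant, but by $\Theta(\gamma^{-1})$ for every fixed $\omega>0$.

## 1 Introduction

We consider the problem
$$g^*:=\min_{x\in X}\{g(x):=f(x)+\varphi(x)\}.\tag{1}$$
Here $X\subset\mathbb R^d$ is closed and convex and contains the origin, $\varphi:X\to\mathbb R$ is convex and lower semicontinuous, and $f$ is convex with an $L$-Lipschitz gradient on $X$. The set $X$ and the regularizer $\varphi$ are known. The function $f$ is accessed through a *stochastic oracle*, that is, a measurable map $G$ with $\mathbb E\,G(x,\xi)=\nabla f(x)$ for $x\in X$. The main example is
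$$f(x)=\mathbb E\,F(x,\xi),\qquad G(x,\xi)=\nabla F(x,\xi),\qquad F(\cdot,\xi)\text{ convex and continuously differentiable on }X.\tag{2}$$
When (2) holds we say that the problem has *convex samples*.

Stochastic approximation (SA) methods with mini-batches have two costs. The number of iterations measures sequential work, and the number of oracle calls measures the use of data. Our lower bounds apply to every method of the following kind.

**Assumption 1** (Sampling). In iteration $t=1,\dots,T$ the method chooses a batch size $N_t\ge0$ and $N_t$ points of $X$, not necessarily distinct. These choices are measurable functions of earlier answers and of the method's own randomness. It then sees one oracle answer at each point, computed from fresh i.i.d. samples. The budget $\sum_tN_t\le n$ holds surely. The method finally returns a point $\hat x\in X$.

### 1.1 Oracle assumptions

Let $\sigma(x)^2:=\mathbb E\|G(x,\xi)-\nabla f(x)\|^2$. Fix $L,R>0$ and $\sigma_*,\sigma_L\ge0$ with $\sigma_*+\sigma_L>0$. We use the noise condition of Jofré and Thompson [12].

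**Assumption 2** (Multiplicative noise). Problem (1) has a solution $x^*$ with $\|x^*\|\le R$ and $\sigma(x^*)\le\sigma_*$. Moreover, $\sigma(x)\le\sigma(y)+\sigma_L\|x-y\|$ for all $x,y\in X$.

Let $\mathcal P$ be the class of such problems in all dimensions, and let $\mathcal P_{\rm cvx}$ be the subclass with convex samples. The setting of [12] is $\mathcal P_{\rm cvx}$, although the convergence proofs there do not use convexity of the samples.

We denote by $\mathsf N(\epsilon,T)$ the least $n$ for which some method with $T$ iterations guarantees $\mathbb E[g(\hat x)-g^*]\le\epsilon$ on all of $\mathcal P$. The method may depend on $\epsilon,L,R,\sigma_*,\sigma_L$. We put $\mathsf N(\epsilon):=\min_T\mathsf N(\epsilon,T)$ and define $\mathsf N_{\rm cvx}(\epsilon)$ in the same way for $\mathcal P_{\rm cvx}$.

The variance at squared distance $u$ from $x^*$ is at most $V(u)$, where
$$\psi(r):=\sigma_*+\sigma_Lr,\qquad V(u):=\psi(\sqrt u)^2,\qquad \Psi(u):=\int_0^uV(s)\,ds.$$
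Our results involve the quantities
$$\mathsf K:=\Psi(R^2)=\sigma_*^2R^2+\tfrac43\sigma_*\sigma_LR^3+\tfrac12\sigma_L^2R^4,\qquad\omega:=\frac{\sigma_LR}{\psi(R)}\in[0,1],$$
$$T_\tau(\epsilon):=\Big\lceil\tau\sqrt{LR^2/\epsilon}\Big\rceil,\qquad\Phi(\tau):=\max\Big\{\frac1{\tau^2},\frac{\sqrt\omega}{\tau}\Big\}.$$

**Example 1** (The two extremes). If the variance is constant ($\sigma_L=0$), then $\mathsf K=\sigma_*^2R^2$ and $\Phi(\tau)=\tau^{-2}$. If the noise vanishes at the solution ($\sigma_*=0$), then $\mathsf K=\sigma_L^2R^4/2$ and $\Phi(\tau)=\tau^{-1}$ for $\tau\ge1$.

### 1.2 Related work and contributions

Jofré and Thompson [12] ask how few iterations are compatible with a (near) optimal oracle complexity. They give a dynamically sampled version of FISTA with $\mathcal O(\epsilon^{-1/2})$ iterations and $\mathcal O(\epsilon^{-2}\ln^2\epsilon^{-1})$ oracle calls, and note that the logarithm disappears when the horizon is known. These orders cannot be improved [1, 14]. They also emphasize *variance localization*: their bounds involve $\sigma(x^*)$ and $\sigma_L$ instead of $\sup_X\sigma$.

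Later work covers other models of unbounded variance. Rates of optimal order are obtained in [2, 15] for quadratically growing variance and in [10, 18] for variance controlled by the optimality gap. Lower bounds for nonconvex problems appear in [7]. For strongly convex problems with multiplicative noise, [11] gives instance-dependent bounds. These results hold up to constant or logarithmic factors.

Sharp constants are known in other settings. Drori [6] found the exact complexity of smooth convex minimization without noise. Under uniformly bounded variance, Grimmer and Shen [8] found the optimal stepsizes of the stochastic gradient method when the noise is not too small, and Condat and Richtárik [4] treated its proximal version. The leading error term there is $\sigma R/\sqrt n$, and optimality is among stepsize schedules.

Bounds up to constants cannot say how much localization saves, nor whether acceleration wastes samples. Our answer is the following.

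> *The variance that governs the worst-case oracle complexity is a specific average of the variance bounds between the starting point and the solution. For general unbiased oracles, no method with $\mathcal O(\epsilon^{-1/2})$ iterations attains the resulting constant, and multiplicative noise changes the order of the loss.*

(i) **Exact oracle complexity.** For $\sigma_L>0$ we prove in Theorem 2 that
$$\lim_{\epsilon\to0}\epsilon^2\mathsf N(\epsilon)=\lim_{\epsilon\to0}\epsilon^2\mathsf N_{\rm cvx}(\epsilon)=\mathsf K.$$
The effective variance $\mathsf K/R^2$ is the mean of $\psi(r)^2$ under the density $2r/R^2$ on $[0,R]$. The hard objective is a smoothed hinge plus a smoothed $\ell_1$ penalty. Its noise is spread over a number of coordinates that depends on the query point.

(ii) **The cost of acceleration.** For the class $\mathcal P$ and each fixed $\tau\ge8$, Theorems 1 and 3 give
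$$1+10^{-7}\Phi(\tau)\le\liminf_{\epsilon\to0}\frac{\epsilon^2\mathsf N(\epsilon,T_\tau(\epsilon))}{\mathsf K}\le\limsup_{\epsilon\to0}\frac{\epsilon^2\mathsf N(\epsilon,T_\tau(\epsilon))}{\mathsf K}\le1+40\,\Phi(\tau).\tag{3}$$
Informally, the term $\sqrt\omega/\tau$ arises because an accelerated method queries an average of past iterates. That average is farther from the solution, where the noise is larger. In our hard problem a method must either query such lagging points or waste part of each large batch.

In both lower bounds $\varphi=0$, the set $X$ is a ball with a solution in its interior, and the dimension grows as $\epsilon\to0$. We have not found (i) or (ii) in the literature.

Several tools come from earlier work.

- Our method uses the recursion of Lan's AC-SA [13]. Its weights first grow and then stay constant, as in the intermediate gradient methods of [5].
- Random embeddings are a standard way to treat randomized methods [17].
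- Section 5 starts from the maximum of affine functions in [14], smoothed as in [9]. It hides new coordinates behind rare events, as in [3]. The observation that a batch advances such a chain by only one link is used in [16].

The new ingredients are the sampling and output rules of Section 3, the construction of Section 4, and the two coupled chains of Section 5.

Section 2 collects preliminaries. Section 3 proves the upper bound, and Sections 4 and 5 prove the lower bounds. Two technical lemmas are proved in the Appendix.

## 2 Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $[k]:=\{1,\dots,k\}$, and $\mathbf 1_I$ for the indicator vector of a set $I$ of coordinates.

The function $V$ is concave and nondecreasing, and $V(c^2u)\ge c^2V(u)$ for $c\in[0,1]$. Direct computation gives
$$R^2V(R^2)\le2\mathsf K,\qquad V(R^2)-V(0)\le\frac{4\omega\mathsf K}{R^2},\qquad\frac{V'(u)}{V(u)}=\frac{\sigma_L}{\sqrt u\,\psi(\sqrt u)}\ge\frac{\omega}{2R^2}\quad(0<u\le2R^2).\tag{4}$$

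The next lemma is standard; see [13, Lemma 1].

**Lemma 1.** Let $h$ be convex on $X$ and $\alpha>0$. If $z^+$ minimizes $h+\frac1{2\alpha}\|\cdot-z\|^2$ over $X$, then for all $x\in X$,
$$2\alpha[h(z^+)-h(x)]\le\|z-x\|^2-\|z^+-x\|^2-\|z^+-z\|^2.$$

A *core problem* is a problem of $\mathcal P$ with $\varphi=0$ whose feasible set is the ball of radius $2R$ about the origin of some $\mathbb R^D$. For a linear isometry $U:\mathbb R^D\to\mathbb R^d$, its *lift* is the problem on the corresponding ball of $\mathbb R^d$ with objective $f(U^\top x)$ and oracle $UG(U^\top x,\xi)$.

The lift has the solution $Ux^*$ and the standard deviation $\sigma(U^\top x)$. Hence lifting preserves both $\mathcal P$ and $\mathcal P_{\rm cvx}$. If a method queries or returns $x$, we call $U^\top x$ a *core point*. We call $G(U^\top x,\xi)$ a *core answer*.

**Lemma 2** (Reduction to linear spans). Fix a core problem, $n\in\mathbb N$ and $\delta>0$. For $d$ large enough, the following holds for every method with at most $n$ oracle calls. Run the method on the lift by an independent, uniformly distributed $U$. With probability at least $1-\delta$, every core point, including the output, is within distance $\delta$ of the span of the core answers from earlier iterations.

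If the expected gap averaged over $U$ exceeds $\epsilon$, then it exceeds $\epsilon$ for some fixed $U$. It therefore suffices to prove lower bounds for a random lift.

## 3 An accelerated method with limited momentum and dynamic mini-batching

Fix $\epsilon>0$ and integers $1\le M\le T$. The integer $M$ controls how many iterations the momentum remembers. Set
$$m_t:=\min\{t,M\},\qquad\beta_t:=\frac2{m_t+1},\qquad\alpha_t:=\alpha m_t,\qquad\alpha:=\frac{R^2}{\epsilon\sum_{t\le T}m_t},\qquad\vartheta:=\frac{4LR^2}{\epsilon MT}.$$
We assume $\vartheta<1$. Since $\sum_tm_t\ge MT/2$, we have
$$L\alpha_t\beta_t\le2L\alpha\le\vartheta,\qquad\epsilon\alpha_t\le2R^2/T.\tag{5}$$

The batch sizes follow deterministic forecasts of the squared distances to $x^*$. Let $\bar x_0=\bar z_0=R^2$ and
$$\bar y_t:=(1-\beta_t)\bar x_{t-1}+\beta_t\bar z_{t-1},\qquad\bar z_t:=\bar z_{t-1}-\epsilon\alpha_t,\qquad\bar x_t:=(1-\beta_t)\bar x_{t-1}+\beta_t\bar z_t.$$
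Then $\bar z_T=0$. Unrolling the averages gives $\bar y_t=\sum_{s=0}^{t-1}p_{ts}\bar z_s\in(0,R^2]$, with convex weights $p_{ts}$ that depend only on $\{\beta_t\}$.

To define the output, put $B_t:=\alpha_t/\beta_t$ and $k_t:=\epsilon\alpha_tV'(\bar y_t)/V(\bar y_t)\ge0$. Let
$$\lambda_T:=1,\qquad\lambda_s:=\lambda_{s+1}+\sum_{t>s}\lambda_tk_tp_{ts}\quad(0\le s<T),\tag{6}$$
$$w_T:=B_T,\qquad w_t:=\lambda_tB_t-\lambda_{t+1}(B_{t+1}-\alpha_{t+1})\quad(1\le t<T).$$
The weights $w_t$ are nonnegative, because $\lambda_t\ge\lambda_{t+1}>0$ and $B_{t+1}-\alpha_{t+1}=\frac\alpha2m_{t+1}(m_{t+1}-1)\le B_t$. Note also that $B_1=\alpha_1$.

> **Algorithm 1.** Set $x^0=z^0=0$. For $t=1,\dots,T$:
>
> 1. Set $y^t:=(1-\beta_t)x^{t-1}+\beta_tz^{t-1}$.
> 2. Let $G_t$ be the mean of $N_t:=\big\lceil\frac{\alpha_tV(\bar y_t)}{(1-\vartheta)\epsilon}\big\rceil$ oracle answers at $y^t$.
> 3. Set $z^t:=\operatorname{argmin}_{x\in X}\{\langle G_t,x\rangle+\varphi(x)+\frac1{2\alpha_t}\|x-z^{t-1}\|^2\}$.
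> 4. Set $x^t:=(1-\beta_t)x^{t-1}+\beta_tz^t$.
>
> Return $\hat x:=\sum_tw_tx^t/\sum_tw_t$.

### 3.1 Derivation of an error bound

**Proposition 1.** On every problem of $\mathcal P$, Algorithm 1 satisfies $\mathbb E[g(\hat x)-g^*]\le\epsilon$.

*Proof.* Let $e^t:=G_t-\nabla f(y^t)$. We have $x^t-y^t=\beta_t(z^t-z^{t-1})$. Smoothness of $f$ and convexity of $f$ and $\varphi$ give
$$g(x^t)\le(1-\beta_t)g(x^{t-1})+\beta_t\big[f(y^t)+\langle\nabla f(y^t),z^t-y^t\rangle+\varphi(z^t)\big]+\tfrac{L\beta_t^2}2\|z^t-z^{t-1}\|^2.$$
By Lemma 1 at $x^*$ and convexity of $f$, the bracket is at most
$$g^*+\langle e^t,x^*-z^t\rangle+\frac{\|z^{t-1}-x^*\|^2-\|z^t-x^*\|^2-\|z^t-z^{t-1}\|^2}{2\alpha_t}.$$
Multiply by $2B_t$, use (5), and apply Young's inequality to $\langle e^t,z^{t-1}-z^t\rangle$. This yields
$$\begin{aligned}2B_t[g(x^t)-g^*]-2(B_t-\alpha_t)[g(x^{t-1})-g^*]\le{}&\|z^{t-1}-x^*\|^2-\|z^t-x^*\|^2\\&+\frac{\alpha_t^2\|e^t\|^2}{1-\vartheta}+2\alpha_t\langle e^t,x^*-z^{t-1}\rangle.\end{aligned}\tag{7}$$
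By induction on $t$, all terms in (7) are integrable. The last one has mean zero.

Put $d_t:=\mathbb E\|z^t-x^*\|^2-\bar z_t$ and $\Delta_t:=\mathbb E[g(x^t)-g^*]-\epsilon$. Since $y^t=\sum_sp_{ts}z^s$, we have $\mathbb E\|y^t-x^*\|^2\le\bar y_t+\sum_sp_{ts}d_s$. The tangent of the concave function $V$ at $\bar y_t$ gives
$$N_t\,\mathbb E\|e^t\|^2\le\mathbb E\,V(\|y^t-x^*\|^2)\le V(\bar y_t)+V'(\bar y_t)\sum_sp_{ts}d_s.$$
By the choice of $N_t$,
$$\frac{\alpha_t^2\,\mathbb E\|e^t\|^2}{1-\vartheta}\le\epsilon\alpha_t+k_t\sum_sp_{ts}d_s.$$
Take expectations in (7). The terms in $\epsilon\alpha_t$ cancel, and we obtain
$$2B_t\Delta_t-2(B_t-\alpha_t)\Delta_{t-1}\le d_{t-1}-d_t+k_t\sum_sp_{ts}d_s.$$
Multiply by $\lambda_t$ and sum over $t$. By (6), the terms $d_1,\dots,d_{T-1}$ cancel, so
$$2\sum_tw_t\Delta_t\le\lambda_0d_0-d_T\le0.$$
The last step uses $\|x^*\|\le R$ and $\bar z_T=0$. Convexity of $g$ completes the proof. ∎

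### 3.2 Iteration and oracle complexity

**Theorem 1.** The number of oracle calls of Algorithm 1 is at most
$$T+\frac{\mathsf K}{\epsilon^2}\cdot\frac{1+8\omega M/T}{1-\vartheta}.\tag{8}$$
Consequently, for $\tau\ge8$ and $0<\epsilon\le LR^2$,
$$\mathsf N(\epsilon,T_\tau(\epsilon))\le T_\tau(\epsilon)+\big(1+40\,\Phi(\tau)\big)\frac{\mathsf K}{\epsilon^2}.$$

*Proof.* Let $h:=2R^2/T$. The lag $\ell_t:=\bar x_t-\bar z_t$ satisfies
$$\ell_t=(1-\beta_t)(\ell_{t-1}+\epsilon\alpha_t)\le\tfrac{M-1}{M+1}(\ell_{t-1}+h).$$
Hence $0\le\ell_t\le h(M-1)/2$ by induction, and $\bar y_t-\bar z_t=(1-\beta_t)\ell_{t-1}+\epsilon\alpha_t\le hM$.

The intervals $[\bar z_t,\bar z_{t-1}]$ have lengths $\epsilon\alpha_t$ and partition $[0,R^2]$. Therefore
$$\sum_t\epsilon\alpha_tV(\bar y_t)\le\int_0^{R^2}V(\min\{u+hM,R^2\})\,du\le\mathsf K+hM[V(R^2)-V(0)].$$
By (4), the right side is at most $\mathsf K(1+8\omega M/T)$. This proves (8).

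Now take $T=T_\tau(\epsilon)\ge\tau$ and $M=\lceil T/\max\{1,\tau\sqrt\omega\}\rceil$. Then $\vartheta\le4\Phi(\tau)\le\frac12$ and
$$8\omega M/T\le8\sqrt\omega/\tau+8\omega/T\le16\Phi(\tau).$$
The second claim follows from Proposition 1 and $(1+16\Phi)/(1-4\Phi)\le1+40\Phi$. ∎

**Remark 1** (The sampling policy). After the first $M$ iterations, the batch sizes do not increase. They follow the forecast variance downwards. The choice of $M$ balances two losses in (8): short momentum increases $\vartheta$, while long momentum increases the lag. Unlike the online method of [12], Algorithm 1 needs $\epsilon$, $R$, $\sigma_*$ and $\sigma_L$ in advance.

## 4 A sharp lower bound with convex samples

Throughout this section $\sigma_L>0$.

### 4.1 Construction of the hard problem

Fix $\theta\in(0,1)$, which will tend to $1$, and define $\underline u\in(0,R^2)$ by $\Psi(\underline u)=(1-\theta)\mathsf K$. Choose a $C^\infty$ function $\psi_0$ on $[0,\infty)$ such that
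$$\psi_0=\sigma_*\text{ near }0,\qquad0\le\psi_0'\le\sqrt\theta\,\sigma_L,\qquad\psi_0(r)>\theta\psi(r)\quad\text{for }r\ge\sqrt{\underline u}.$$
Such a function is obtained by flattening $\sigma_*+\sqrt\theta\,\sigma_Lr$ in a small neighborhood of $0$.

Take $0<p\le(1-\theta)L\underline u/4$ and set $n:=\lfloor\theta^4\mathsf K/p^2\rfloor$. Choose $\lambda>0$, and then an integer $m$, with
$$\frac{p^2}{\theta^2}+\frac{2\lambda^2R^4V(R^2)}{p^2}\le\frac{p^2}{\theta^3},\qquad m\ge\frac{p^4}{\lambda^2\theta^2\underline u^2V(\underline u)}+2.\tag{9}$$
Next choose $\delta\in(0,\sqrt{\underline u})$ so small that
$$\psi_0(r-\delta)\ge\theta\psi(r)\ \text{ on }[\sqrt{\underline u},R],\qquad\delta\Big(\frac p{\sqrt{\underline u}}+2\lambda nm\Big)\le\frac{(1-\theta)p}4.\tag{10}$$

The core space is $\mathbb R\times(\mathbb R^m)^M$, where the integer $M$ will be large. A point has a coordinate $x_0$ and blocks $x_{[1]},\dots,x_{[M]}$. The index $j$ runs over the scalar coordinates of all blocks. Let $x^*:=(R,0,\dots,0)$ and
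$$H_c(t):=\max_{0\le\gamma\le c}\Big\{\gamma t-\frac{\gamma^2}L\Big\},\qquad f_0(x):=H_{p/R}(R-x_0)+\sum_jH_\lambda(|x_j|-2\delta).$$
The function $f_0$ is convex and nonnegative, vanishes at $x^*$, and has an $(L/2)$-Lipschitz gradient.

We now define the noise. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty]$. Put
$$A(x):=\frac{p^2}{R^2}+\lambda^2\sum_j\chi\Big(\frac{|x_j|}\delta-1\Big),\qquad\mu(x):=\Big(\frac{A(x)}{\lambda\psi_0(\|x-x^*\|)}\Big)^2\in(0,\infty],$$
$$w(x):=\big(\chi(\mu(x)+2-l)\big)_{l\in[m]},\qquad a(x):=\psi_0(\|x-x^*\|)\frac{w(x)}{\|w(x)\|}.$$
The entries of $w(x)$ lie in $[0,1]$, and the first equals $1$. If $\mu(x)\le m-2$, at least $\mu(x)$ of them equal $1$, so $\|w\|_1^2/\|w\|^2\ge\|w\|_1\ge\mu$. In that case
$$a(x)\ge0,\qquad|\operatorname{supp}a(x)|\le\mu(x)+2,\qquad\lambda\|a(x)\|_1\ge A(x).\tag{11}$$

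A sample is a uniform pair $\xi=(i,\varsigma)\in[M]\times\{\pm1\}$. Given $x$, write $s:=x_{[i]}$ and let $y$ be $x$ with block $i$ set to zero. For $\eta,C>0$, define
$$F(x,\xi):=f_0(x)+\varsigma\langle a(y),s\rangle+\eta\|y-x^*\|^2+C\|s\|^2\big(\|y-x^*\|^2+64R^2\big).$$
The last two terms serve only to make $F$ convex. The main part of $\nabla F$ is
$$\widehat G(x,\xi):=\nabla f_0(x)+\varsigma E_ia(y),$$
where $E_i$ places a vector of $\mathbb R^m$ in block $i$.

**Lemma 3.** For each $\eta\in(0,L/8]$ there is $C$ such that the following holds for all large $M$. The function $F$ defines a core problem in $\mathcal P_{\rm cvx}$ with $f\ge f_0$ and $f(x^*)=0$. Moreover,
$$\|\nabla F(x,\xi)-\widehat G(x,\xi)\|\le7\eta R\qquad\text{whenever }x\in X\text{ and }\|x_{[i]}\|\le M^{-1/4}.$$

### 4.2 Derivation of a lower bound

**Proposition 2.** There is $s_0>0$, independent of $\eta$, $C$ and $M$, with the following property. Let $t\le n$, let $q^1,\dots,q^t\in X$, and let $\xi^1,\dots,\xi^t$ have distinct block indices $i_1,\dots,i_t$. Put $\hat g^r:=\widehat G(q^r,\xi^r)$. Suppose each $q^r$ is within $\delta$ of $\operatorname{span}(\hat g^1,\dots,\hat g^{r-1})$. Then:

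(a) every $q$ within $\delta$ of $\operatorname{span}(\hat g^1,\dots,\hat g^t)$ satisfies $f_0(q)\ge(1+\theta)p/2$;

(b) $\|\sum_rc_r\hat g^r\|\ge s_0\|c\|$ for all $c\in\mathbb R^t$.

*Proof.* We construct, by induction on $r$, a set $S_r$ of coordinates in blocks $i_1,\dots,i_r$ and a vector $\nu^r$ with three properties:

1. $\nu^r_0=-p/R$, $|\nu^r_j|\le\lambda$ for $j\in S_r$, and all other entries of $\nu^r$ vanish.
2. The vectors $\hat g^1,\dots,\hat g^r$ are supported on $\{0\}\cup S_r$ and are orthogonal to $\nu^r$.
3. With $A_r:=p^2/R^2+\lambda^2|S_r|$ and $u_r:=p^2/A_r$, we have $\Psi(u_r)\ge\mathsf K-rp^2/\theta^3$.

By the choice of $n$, these properties imply $\underline u\le u_r\le R^2$ and $\|\nu^r\|^2\le A_r\le p^2/\underline u$. They hold for $r=0$ with $S_0=\emptyset$.

Assume they hold for $r-1$, and write $\nu=\nu^{r-1}$. Choose $v\in\operatorname{span}(\hat g^1,\dots,\hat g^{r-1})$ with $\|q^r-v\|\le\delta$. Let $y$ be $q^r$ with block $i_r$ set to zero. Since $v$ vanishes on that block, $\|y-v\|\le\delta$.

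We have $\langle\nu,v-x^*\rangle=p$, so $\|v-x^*\|\ge p/\|\nu\|\ge\sqrt{u_{r-1}}$. By (10),
$$\|a(y)\|^2=\psi_0(\|y-x^*\|)^2\ge\theta^2V(u_{r-1}).\tag{12}$$

Outside $S_{r-1}$, all block coordinates of $q^r$ have absolute value at most $\delta$. Hence $A(y)=A(q^r)\le A_{r-1}$. By (9) and (12),
$$\mu(y)\le\frac{A_{r-1}^2}{\lambda^2\theta^2V(u_{r-1})}\le m-2.$$
The gradient $\nabla f_0(q^r)$ is supported on $\{0\}\cup\{j:|q_j^r|>2\delta\}\subset\{0\}\cup S_{r-1}$. Its entry $0$ is at most $p/R$ in absolute value, and the others are at most $\lambda$. So (11) gives
$$|\langle\nabla f_0(q^r),\nu\rangle|\le A(y)\le\lambda\|a(y)\|_1.$$

Let $S_r:=S_{r-1}\cup\operatorname{supp}E_{i_r}a(y)$. Extend $\nu$ to the new coordinates by the constant $-\varsigma_r\langle\nabla f_0(q^r),\nu\rangle/\|a(y)\|_1$. This gives properties 1 and 2, because the earlier vectors vanish on the new coordinates.

For property 3, use $A_r-A_{r-1}\le\lambda^2(\mu(y)+2)$ and $A_{r-1}\ge p^2/R^2$ to get
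$$\Psi(u_{r-1})-\Psi(u_r)\le V(u_{r-1})\,\frac{p^2(A_r-A_{r-1})}{A_{r-1}^2}\le\frac{p^2}{\theta^2}+\frac{2\lambda^2R^4V(R^2)}{p^2}\le\frac{p^2}{\theta^3}.$$
This completes the induction.

To prove (a), let $\nu=\nu^t$. In the maxima defining $f_0$, take each $\gamma$ equal to the absolute value of the corresponding entry of $\nu$. Then
$$f_0(q)\ge p+\langle\nu,q\rangle-2\delta\lambda|S_t|-\frac{\|\nu\|^2}L\ge p-\frac{\delta p}{\sqrt{\underline u}}-2\delta\lambda nm-\frac{p^2}{L\underline u}\ge\frac{1+\theta}2\,p.$$

To prove (b), let $b^r$ be the unit vector along the noise term of $\hat g^r$. These vectors are orthonormal, and $\langle b^r,\hat g^l\rangle=0$ for $r>l$. The triangular matrix $(\langle b^r,\hat g^l\rangle)$ has diagonal entries at least $\theta\psi(\sqrt{\underline u})$ by (12). All its entries are at most $p/\sqrt{\underline u}+\psi(3R)$ in absolute value. The norm of its inverse is therefore bounded in terms of these two numbers and $n$. ∎

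### 4.3 Oracle complexity

**Theorem 2.** If $\sigma_L>0$, then $\lim_{\epsilon\to0}\epsilon^2\mathsf N_{\rm cvx}(\epsilon)=\lim_{\epsilon\to0}\epsilon^2\mathsf N(\epsilon)=\mathsf K$.

*Proof.* We have $\mathsf N_{\rm cvx}\le\mathsf N$. Theorem 1, applied with arbitrarily large $\tau$, gives $\limsup\epsilon^2\mathsf N(\epsilon)\le\mathsf K$.

For the lower bound, choose $\eta\le L/8$ so small that
$$7\eta R\sqrt n\le\frac{s_0\delta}{12R}\le\frac{s_0}2.$$
Take $C$ and a large $M$ as in Lemma 3. Run any method with at most $n$ calls on a random lift. Number the calls individually, with core points $q^r$ and samples $\xi^r$. Consider three events:

- The block indices are distinct. This fails with probability at most $n^2/M$.
- $\|q^r_{[i_r]}\|\le M^{-1/4}$ for all $r$. Since $i_r$ is uniform and independent of $q^r$, Markov's inequality bounds the failure probability by $4nR^2/\sqrt M$.
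- Each core point is within $\delta/2$ of the span of the earlier core answers.

By Lemma 2, all three hold with probability arbitrarily close to $1$ if first $M$ and then $d$ are large.

On their intersection, we claim that each core point $q$ is within $\delta$ of the span of the earlier vectors $\hat g^r$. Suppose this is true for the points before $q$. Let $\widehat{\mathbf G}$ be the matrix of the earlier vectors $\hat g^r$, and let $\widehat{\mathbf G}+\mathbf Z$ be the matrix of the corresponding core answers. Lemma 3 gives $\|\mathbf Z\|\le7\eta R\sqrt n$.

There is $c$ with $\|q-(\widehat{\mathbf G}+\mathbf Z)c\|\le\delta/2$. By Proposition 2(b),
$$\tfrac{s_0}2\|c\|\le\|(\widehat{\mathbf G}+\mathbf Z)c\|\le3R.$$
Hence $\|\mathbf Zc\|\le\delta/2$, which proves the claim.

Proposition 2(a) now shows that the output has gap at least $(1+\theta)p/2$ on this intersection. For large $M$ and $d$, the expected gap exceeds $\theta p$. Thus $\mathsf N_{\rm cvx}(\theta p)>\theta^4\mathsf K/p^2$ for all small $p$, and $\liminf\epsilon^2\mathsf N_{\rm cvx}(\epsilon)\ge\theta^6\mathsf K$. Let $\theta\to1$. ∎

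**Remark 2** (The limit of variance localization). The effective variance $\mathsf K/R^2$ lies between $\psi(R)^2/2$ and $\psi(R)^2$. The variance far from the solution is therefore irrelevant, as [12] shows. However, compared with the variance bound at distance $R$, no method gains more than a factor $2$ in the worst case. This is consistent with the bounds in terms of $\sigma(x^*)$ discussed in [12], where $\sigma_L=2L$ and the multiplicative part is absorbed in the term containing $L$.

Our construction does not keep the Lipschitz constants of the sample gradients comparable to $L$. Theorem 2 therefore does not give the sharp constant for the smaller class in which their second moment is at most $L^2$.

## 5 A lower bound for accelerated methods

We now work in $\mathcal P$ and allow $\sigma_L=0$. Fix $\tau\ge8$ and let $T:=T_\tau(\epsilon)$. All limits are taken as $\epsilon\to0$, and $\epsilon$ is assumed small enough.

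### 5.1 Construction of the hard problem

Set
$$\eta:=10^{-6}\Phi(\tau),\qquad p:=\Big(1+\frac\eta{16}\Big)\epsilon,\qquad k:=\lceil16\eta T\rceil,\qquad W:=k\min\Big\{6,\frac{256\eta}\omega\Big\},$$
$$B:=\Big\lceil\frac{6k}W\Big\rceil,\qquad\Gamma:=\frac{p\sqrt k}R,\qquad\Delta:=\frac{3pk}{LR^2},\qquad\theta:=9W\Delta,$$
with $W=6k$ if $\omega=0$. Then $k,W\to\infty$ and $\Gamma,\Delta\to0$, while $B$ does not depend on $\epsilon$.

For small $\epsilon$ we have $k\Delta\le800\eta^2\tau^2$, so $\theta\le7200(W/k)\eta^2\tau^2$. If $\Phi(\tau)=\tau^{-2}$, use $W/k\le6$. Otherwise use $W/k\le256\eta/\omega$. In both cases
$$\theta\le\eta/16.\tag{13}$$

The core space has coordinates $0,1,\dots,k$. Let $x^*:=(R/\sqrt k)\mathbf 1_{[k]}$ and $v_j(x):=1-\sqrt k\,x_j/R$ for $j\in[k]$. Thus $v_j=1$ at the origin and $v_j=0$ at $x^*$. Define the moving averages
$$a_1:=0,\qquad a_{j+1}:=\Big(1-\frac1W\Big)a_j+\frac{v_j}W.$$
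The coefficients of $a_j$ lie in $[0,1/W]$ and sum to at most $1$. Hence
$$a_j^2\le\frac1W\sum_{l<j}v_l^2.\tag{14}$$

We use two chains of affine functions:
$$P_j:=v_j-\theta a_j\quad(j\in[k]),\qquad Q_j:=\frac1B\sum_{l=j}^{j+B-1}v_l-\frac\theta4-\frac{3\Delta j}B\quad(j\in[k-B+1]).$$
Let
$$h:=p\max\Big\{0,\max_jP_j,\max_jQ_j\Big\},\qquad f(x):=\min_z\Big\{h(z)+\frac L2\|z-x\|^2\Big\}.$$
As a Moreau envelope, $f$ is convex and has an $L$-Lipschitz gradient. If $z$ attains the minimum, then $\nabla f(x)=L(x-z)\in\partial h(z)$. Also $f\ge0=f(x^*)$.

Let $J(x)$ be the least $J\in[k+1]$ such that $|v_l(x)-1|\le\Delta/3$ for all $l\ge J$. Put $u(J):=R^2(k+1-J)/k$. We call $x$ *early* if $u(J(x))\ge\eta R^2/8$. For small $\epsilon$, an early point has $J(x)\le k-B+1$.

An early point is *lagging* if $B>1$ and $\sum_{l<J(x)}v_l(x)^2>W/64$.

**Proposition 3.** Let $x$ be early and $J:=J(x)$.

(a) $f(x)\ge p(1-\theta/3)$.

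(b) The restriction of $\nabla f(x)$ to the coordinates $l\ge J$ equals
$$-\Gamma\sum_{b=1}^B\frac{\pi_b}b\,\mathbf 1_{[J,J+b)},\qquad\text{where }\pi_b\ge0\text{ and }\sum_b\pi_b\le1.$$
If $x$ is not lagging, then $\pi_b=0$ for $b>1$.

(c) $V(\|x-x^*\|^2)\ge(1-\Delta)^2V(u(J))$. If $x$ is lagging, the right side can be multiplied by $e^{2\eta}$.

*Proof.* Let $z:=x-\nabla f(x)/L$. Every affine piece of $h$ has a gradient of norm at most $2\Gamma$. Hence $\|v(z)-v(x)\|\le2\Delta/3$, and $|v_l(z)-1|\le\Delta$ for $l\ge J$. In the proofs of (a) and (b), all affine functions are evaluated at $z$.

Since $3\Delta k/B\le\theta/18$ and $\Delta\le\theta/36$, we have $Q_J\ge1-\theta/3$. As $f(x)\ge h(z)$, this proves (a).

We next show that no piece with index $j>J$ is active at $z$. For the second chain, $Q_j-Q_{j-1}\le(2\Delta-3\Delta)/B<0$.

For the first chain, note that $v_l\ge3/4$ for $l\ge J$. The recursion then gives $a_j\ge\min\{\frac12,a_J+\frac1{4W}\}$ for $j>J$. If $a_j\ge\frac12$, then $P_j\le1+\Delta-\theta/2<Q_J$. Otherwise $P_j-P_J\le2\Delta-\theta/(4W)<0$.

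Now restrict the gradients of the remaining pieces to the coordinates $l\ge J$. The piece $pP_J$ gives $-\Gamma\mathbf 1_{\{J\}}$. A piece $pQ_j$ with $J-B<j\le J$ gives $-(\Gamma/B)\mathbf 1_{[J,J+b)}$, where $b=j+B-J\le B$. All others give zero. Since $\nabla f(x)$ is a convex combination of active gradients, the formula in (b) follows.

Suppose $B>1$ and $x$ is not lagging. By (14), for every $l<J+B$,
$$a_l\le W^{-1/2}\big(\sqrt W/8+\Delta+2\sqrt B\big)\le\tfrac14.$$
Substituting $v_l=P_l+\theta a_l$ gives $Q_j<\max_lP_l$ for all $j\le J$. So no piece of the second chain is active, which completes (b).

For (c), we have
$$\|x-x^*\|^2\ge(1-\Delta)^2\Big[u(J)+\frac{R^2}k\sum_{l<J}v_l(x)^2\Big].$$
This gives the first claim. If $x$ is lagging, then $B>1$, so $W=256\eta k/\omega<6k$. The second term in the bracket is then at least $4\eta R^2/\omega$, and this number is less than $R^2$. Integrating the last inequality of (4) gives the factor $e^{2\eta}$. ∎

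We now define the oracle. Write $V_x:=V(\|x-x^*\|^2)$. At an early point $x$, the numbers $\pi_b$ are uniquely determined by $\nabla f(x)$ and $J(x)$. Draw $\mathsf b\in\{0,\dots,B\}$ with
$$\mathbb P(\mathsf b=b)=\frac{\pi_b\Gamma^2}{bV_x}\qquad(b\ge1).\tag{15}$$
These probabilities sum to at most $1$ by Proposition 3(c), since $\Gamma\to0$. Form the vector that agrees with $\nabla f(x)$ on the coordinates $l<J$ and equals $-(V_x/\Gamma)\mathbf 1_{[J,J+\mathsf b)}$ on the others. Its mean is $\nabla f(x)$, and its variance is at most $V_x\sum_b\pi_b\le V_x$. At a point that is not early, take the vector $\nabla f(x)$.

In both cases, add an independent symmetric two-point variable to coordinate $0$, scaled so that the total variance is exactly $V_x$. The resulting oracle has $\sigma(x)=\sigma_*+\sigma_L\|x-x^*\|$. Restricted to the ball of radius $2R$, it defines a core problem in $\mathcal P$.

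### 5.2 Iteration and oracle complexity

**Theorem 3.** For every fixed $\tau\ge8$,
$$\liminf_{\epsilon\to0}\epsilon^2\,\mathsf N(\epsilon,T_\tau(\epsilon))\ge\big(1+10^{-7}\Phi(\tau)\big)\mathsf K.$$

*Proof.* Consider a method with $T$ iterations and $n\le(1+\eta/4)\mathsf K/p^2$ calls. Run it on a random lift as in Lemma 2, with $\delta:=R\Delta/(3\sqrt k)=o(1)$.

Let $J_t\ge1$ be the least index such that all core answers of the first $t$ iterations vanish on the coordinates $l\ge J_t$. Thus $J_0=1$. On the event of Lemma 2, every core point $q$ of iteration $t$ has $J(q)\le J_{t-1}$, and the output has $J(q)\le J_T$.

Call iteration $t$ *regular* if, for every $s\le t$, we have $u(J_{s-1})\ge\eta R^2/8$ and all core points $q$ of iteration $s$ satisfy $J(q)\le J_{s-1}$. Let $\mathcal F_{t-1}$ be generated by $U$, the method's randomness and the samples of earlier iterations. Regularity of iteration $t$ is determined by $\mathcal F_{t-1}$, and so are its batch size and its points.

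*Progress in one iteration.* Fix a regular iteration $t$. All its points are early. Put
$$\varrho_t:=\frac{\Gamma^2}{(1-\Delta)^2V(u(J_{t-1}))},\qquad\varrho:=\frac{\Gamma^2}{V(R^2)},\qquad N^\circ:=1+\frac{2\eta}\varrho.$$
Then $\varrho\le\varrho_t\le1$. The increment $J_t-J_{t-1}$ is at most the largest value of $\mathsf b$ drawn in the iteration.

At a lagging point, (15) and Proposition 3(c) give
$$\mathbb E[\mathsf b\mid\mathcal F_{t-1}]\le e^{-2\eta}\varrho_t\le(1-\eta)\varrho_t.$$
At any other point, $\mathsf b\in\{0,1\}$, and $\mathsf b=1$ has conditional probability at most $\varrho_t$. If $N$ calls are made at such points, the conditional mean of their largest $\mathsf b$ is at most
$$1-(1-\varrho_t)^N=\varrho_t\sum_{i=0}^{N-1}(1-\varrho_t)^i\le\varrho_t\big[(1-\eta)N+\eta N^\circ\big].$$
Indeed, each term with $i\ge2\eta/\varrho$ is at most $e^{-2\eta}\le1-\eta$. Adding the contributions of the two kinds of points gives
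$$\mathbb E[J_t-J_{t-1}\mid\mathcal F_{t-1}]\le\varrho_t\big[(1-\eta)N_t+\eta N^\circ\big].\tag{16}$$

*Total progress.* For a regular iteration, define
$$Z_t:=\frac{R^2}kV(u(J_{t-1}))(J_t-J_{t-1})\ \ge\ \Psi(u(J_{t-1}))-\Psi(u(J_t)).$$
Otherwise set $Z_t:=0$. By (4), we have $0\le Z_t\le2\mathsf KB/k$ and $p^2N^\circ\le p^2+4\eta\mathsf K/k$.

Use (16), together with $k\ge16\eta T$ and $Tp^2\to0$. Uniformly over methods and outcomes,
$$\sum_t\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\frac{(1-\eta)np^2+\eta Tp^2N^\circ}{(1-\Delta)^2}\le\Big(1-\frac\eta2\Big)\mathsf K+o(1).$$
The martingale $\sum_t(Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}])$ has variance at most $(2\mathsf KB/k)\sum_t\mathbb EZ_t=o(1)$. By Chebyshev's inequality,
$$\sum_tZ_t\le(1-\eta/4)\mathsf K\tag{17}$$
with probability $1-o(1)$.

*Conclusion.* Suppose that (17) and the event of Lemma 2 both hold. The first iteration is regular. If iteration $t$ is regular, then $\Psi(u(J_t))\ge\eta\mathsf K/4$. Since $\Psi(u)\le2\mathsf Ku/R^2$ on $[0,R^2]$, this gives $u(J_t)\ge\eta R^2/8$. By induction, all iterations are regular and the output is early.

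By Proposition 3(a) and (13), the expected gap is at least
$$(1-o(1))\Big(1+\frac\eta{16}\Big)\Big(1-\frac\eta{48}\Big)\epsilon>\epsilon.$$
Therefore, for small $\epsilon$,
$$\mathsf N(\epsilon,T)>\Big(1+\frac\eta4\Big)\frac{\mathsf K}{p^2}\ge\Big(1+\frac\eta{10}\Big)\frac{\mathsf K}{\epsilon^2}.\qquad∎$$

**Corollary 1.** For $\gamma\in(0,1]$, let $\tau^*(\gamma)$ be the infimum of the numbers $\tau\ge8$ such that
$$\limsup_{\epsilon\to0}\epsilon^2\mathsf N(\epsilon,T_\tau(\epsilon))\le(1+\gamma)\mathsf K.$$
Then, with absolute constants,
$$\tau^*(\gamma)=\Theta\Big(\frac1{\sqrt\gamma}+\frac{\sqrt\omega}\gamma\Big).$$

*Proof.* By Theorem 1, the value $\tau=\max\{8,\sqrt{40/\gamma},40\sqrt\omega/\gamma\}$ is admissible. By Theorem 3, every admissible $\tau$ satisfies $\Phi(\tau)\le10^7\gamma$. ∎

**Remark 3** (Constants and scope). The constant $\mathsf K$ is exact. The second-order term in (3) is sharp only up to the absolute constants $10^{-7}$ and $40$, which we have not optimized.

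The oracle of this section satisfies Assumption 2, but it is not the gradient of a convex sample function. For $\mathcal P_{\rm cvx}$, the upper bound in (3) and the lower bound $\mathsf K$ of Theorem 2 remain valid. We do not know whether the term $\sqrt\omega/\tau$ is also necessary in that subclass.

## Appendix: proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Regard $\mathbb R^D$ as a subspace of $\mathbb R^d$. Let $U$ be the restriction to it of a Haar-distributed orthogonal matrix $O$. Condition on the samples and on the method's randomness.

We simulate each iteration by evaluating $O^\top$ at its query points and then $O$ at its core answers. At the end we evaluate $O^\top$ at the output. There are at most $2n+1$ evaluations.

At each stage, $O$ is known on a subspace $\mathcal A$. Conditionally on the evaluations so far, it is a uniformly distributed isometry from $\mathcal A^\perp$ onto $(O\mathcal A)^\perp$. This follows by induction: conditioning a uniform isometry on the image or preimage of one unit vector leaves it uniform between the orthogonal complements.

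When a point $x\notin O\mathcal A$ is processed, let $b$ be its normalized component orthogonal to $O\mathcal A$. Then $O^\top b$ is conditionally uniform on the unit sphere of $\mathcal A^\perp$. Hence $\mathbb E\|U^\top b\|^2\le D/(d-2n)$.

These vectors $b$ are orthonormal, and there are at most $n+1$ of them. Let $\mathbf B$ be the matrix they form. By Markov's inequality, for large $d$,
$$\|U^\top\mathbf B\|\le\min\Big\{\frac12,\frac\delta{4R}\Big\}$$
with probability at least $1-\delta$.

At each stage, $O\mathcal A$ is spanned by the answers and the vectors $b$ obtained so far. So every query point, and the output, can be written as $x=Uv+\mathbf Bc$, where $v$ is in the span of the core answers from earlier iterations. On the event above,
$$4R^2\ge\|x\|^2\ge\|(I-UU^\top)\mathbf Bc\|^2\ge\tfrac34\|c\|^2.$$
Thus $\|c\|\le4R$ and $\|U^\top x-v\|=\|U^\top\mathbf Bc\|\le\delta$. ∎

*Proof of Lemma 3.* In this proof, constants and $\mathcal O(\cdot)$ terms may depend on every parameter except $M$.

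*Derivatives of $a$.* The function $\psi_0(\|x-x^*\|)$ has bounded first and second derivatives on $X$, because $\psi_0$ is constant near $0$. The vector $w$ is constant where $\mu\ge m-1$.

Where $\mu\le m$, the function $A$ is bounded above and $\psi_0(\|x-x^*\|)$ is bounded away from zero. The Hessian of $A$ is diagonal and bounded. Since $\chi\ge0$, Taylor's formula gives $(\chi')^2\le2\|\chi''\|_\infty\chi$. Hence $\|\nabla A\|^2=\mathcal O(A)$.

Together with $\|w\|\ge1$, these facts show that $a$ is smooth on $X$. Its first and second derivatives have operator norm at most some $\Lambda$ independent of $M$, $\eta$ and $C$.

*Convexity.* Put $q:=y-x^*$, so that $\|q\|\le3R$. Consider a direction with component $e$ in block $i$ and component $h$ outside it. The second derivative of $\|s\|^2(\|q\|^2+64R^2)$ in this direction is
$$2\|e\|^2(\|q\|^2+64R^2)+8\langle s,e\rangle\langle q,h\rangle+2\|s\|^2\|h\|^2\ge\|s\|^2\|h\|^2+2R^2\|e\|^2.\tag{18}$$
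Here we used $8|\langle s,e\rangle\langle q,h\rangle|\le\|s\|^2\|h\|^2+16\|q\|^2\|e\|^2$. The second derivative of $F-f_0$ is therefore at least
$$\big(\eta-\Lambda\|s\|+C\|s\|^2\big)\|h\|^2+\big(\eta\|h\|^2-2\Lambda\|h\|\|e\|+2CR^2\|e\|^2\big).$$
Both terms are nonnegative if $C\ge\Lambda^2\eta^{-1}\max\{1,R^{-2}\}$. Fix such a $C$. Then $F(\cdot,\xi)$ is convex on $X$.

*The mean function.* The term containing $\varsigma$ has mean zero, so $f\ge f_0\ge0$ and $f(x^*)=0$. The left side of (18) is $\mathcal O(\|e\|^2+\|s\|^2\|h\|^2)$. For a unit direction, its average over $i$ is $\mathcal O(1/M)$.

Thus the Hessian of $f-f_0$ has norm at most $2\eta+\mathcal O(1/M)$, which is at most $L/2$ for large $M$. So $\nabla f$ is $L$-Lipschitz on $X$.

*The noise.* We can write
$$\nabla F(x,\xi)-\nabla f(x)=\varsigma E_ia(y)+\varsigma Y_i(x)+\Big(Z_i(x)-\frac1M\sum_lZ_l(x)\Big).$$
Here $Y_i$ is the gradient of $\langle a(y),s\rangle$ in the coordinates outside block $i$. The vector $Z_i$ is the gradient of $C\|s\|^2(\|q\|^2+64R^2)-\eta\|s\|^2$.

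The first two terms have disjoint supports, and the third does not involve $\varsigma$. They are therefore orthogonal in mean square, and $\sigma^2=\sigma_1^2+\sigma_2^2+\sigma_3^2$, where $\sigma_1,\sigma_2,\sigma_3$ are their root mean square norms.

The function $\sigma_1$ is the root mean square over $i$ of $\psi_0(\|y-x^*\|)$. It is $\sqrt\theta\,\sigma_L$-Lipschitz and equals $\sigma_*$ at $x^*$.

Both $Y_i$ and $Z_i$ vanish at $x^*$. Their derivatives in a unit direction $h$ have norm $\mathcal O(\|h_{[i]}\|+\|x_{[i]}\|)$, whose root mean square over $i$ is $\mathcal O(M^{-1/2})$. Centering does not increase a mean square norm. Hence $\sigma_2$ and $\sigma_3$ vanish at $x^*$ and are $\mathcal O(M^{-1/2})$-Lipschitz.

It follows that $\sigma(x^*)=\sigma_*$, and that $\sigma$ has Lipschitz constant at most $(\theta\sigma_L^2+\mathcal O(1/M))^{1/2}$. This is at most $\sigma_L$ for large $M$, so Assumption 2 holds.

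Finally, $\|\nabla F-\widehat G\|\le6\eta R+\mathcal O(\|s\|)$. This is at most $7\eta R$ when $\|s\|\le M^{-1/4}$ and $M$ is large. ∎
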